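# A solvable generative model with an overfitted, one-step denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halder's one-step generative model passes a Gaussian vector through a linear least-squares denoiser. On isotropic Gaussian data, its Kullback–Leibler divergence per coordinate has a floor that vanishes only with the noise. We show that overfitting removes this floor. A least-squares denoiser of large degree $k$, trained on two samples per feature, has divergence about $\frac12(1-r)r^k$ per coordinate, where $r$ is the squared correlation between clean and noisy data. A cubic denoiser recovers the distribution even from pure noise. We also prove a lower bound for every kernel denoiser. Together, these results show that recovery at any fixed noise level is possible exactly when the sample size grows faster than the dimension.

## 1 Introduction

Diffusion models generate data by applying learned denoisers to noise. Halder [1] isolated one such step in a solvable model. A linear denoiser is fitted to $n$ pairs of noisy and clean Gaussian samples in dimension $d$, and is then applied once to a fresh noisy vector. In a small-noise expansion, the Kullback–Leibler (KL) divergence falls monotonically for $n>d$, but it does not fall to zero. Recovery, meaning a divergence of $o(d)$, requires vanishing noise [1, Lemmas 2 and 3].

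That paper proposes kernel regression as the next case to study. One might expect no gain from it. The Bayes-optimal denoiser is already linear, so extra features can only add estimation error. However, the Bayes denoiser produces too little variance, and estimation error can supply what is missing. The error is a deterministic function of the input, so matching the variance is not enough. The denoiser must also fold its input many times over. We quantify this effect and its limits.

### 1.1 Our contributions

1. We construct least-squares polynomial denoisers whose divergence per coordinate is arbitrarily small at any fixed noise level. We find its decay with the degree, including the constant.
2. We compute the limiting divergence exactly for quadratic denoisers at every finite diffusion time, for every degree at sufficiently large sample size, and for odd degrees under pure noise. The monotonic fall with sample size does not extend to these denoisers.
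3. We prove that every denoiser that is linear in the clean training samples has divergence at least $(1-o(1))\frac{1-r}{2(2-r)}\frac{d^2}{n}$ when $d\ll n\ll d^2$. The constant is optimal for this class.

### 1.2 Related works

Linear denoisers and linear generative models are analyzed at finite sample size in [1–4]. For nonlinear models, [5, 6] compute random-feature learning curves, and [7] treats training and sampling in the lazy regime. In [6, 8], overfitting is shown to harm the denoising test loss. It does so here too, while improving the generated distribution. To our knowledge, the divergence of a nonlinear version of the model in [1] has not been computed before.

The qualitative idea that an overfitted predictor can imitate a sampler appears in Nakkiran and Bansal [9]. Blau and Michaeli [10] show that matching the data distribution costs at most a factor of two in squared error. Our example pays this factor.

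Our upper bounds follow the idea of Wyner's soft covering lemma [11], combined with Kac–Rice estimates. Related random polynomial maps are studied by the replica method in [12, 13] and by the second moment method in [14]. The Marchenko–Pastur description of regression with polynomial features is known [15]. We need an additional estimate that is uniform in one of two test points.

## 2 A generative model based on a polynomial denoiser

As in [1], the clean samples $Y_i$ have law $\rho=\mathcal N(\mu,\sigma^2I_d)$, and each is noised once:
$$X_i=e^{-T}Y_i+\sqrt{\Delta_T}\,Z_i,\qquad \Delta_T=\lambda(1-e^{-2T}),\qquad Z_i\sim\mathcal N(0,I_d).$$
Standardize both variables and stack them as rows of $n\times d$ matrices. Then
$$Y=\sqrt r\,X+\sqrt{1-r}\,E,\qquad r=\frac{\sigma^2e^{-2T}}{\sigma^2e^{-2T}+\Delta_T},\tag{2.1}$$
where $X$ and $E$ are independent standard Gaussian matrices. We fix $r\in[0,1)$. The value $r=0$ corresponds to pure noise.

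A trained denoiser $f$ generates the law $\rho_G$ of $f(x)$, where $x\sim\mathcal N(0,I_d)$. We write $\mathrm{KL}=\mathrm{KL}(\rho_G\|\rho)$. Both conventions follow [1, Appendix C].

The Bayes denoiser $\sqrt r\,x$ gives the floor
$$\mathrm{KL}/d=K_0:=\tfrac12(r-1-\log r).$$
The leading small-noise term of $K_0$ is the one found in [1, Lemma 3].

We fit $f$ by unregularized least squares on $p$ features $\phi(x)$. We consider two choices, for which the results are the same.

* **Model F.** The features span all polynomials of degree at most $k$, where $k\ge2$. This is ridgeless regression with the kernel $(1+x\cdot x')^k$. The denoiser of [1] is the case $k=1$.
* **Model R.** The features are $\phi(x)=(1,\,x,\,G(x/\sqrt d)^{\otimes k})$, where $G$ is an independent standard Gaussian matrix with $p-d-1$ rows. Here $k\ge3$, $n/d\to\infty$ and $n\le d^{5/4}$.

Let $\Phi$ have rows $\phi(X_i)^{\mathsf T}$. Least squares reproduces linear functions, so
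$$f(x)=\sqrt r\,x+g(x),\qquad g(x)=E^{\mathsf T}w(x),\qquad w(x)=\sqrt{1-r}\,\Phi(\Phi^{\mathsf T}\Phi)^{-1}\phi(x).\tag{2.2}$$
We call $g$ the overfitting field.

### Effect of overfitting

Let $d\to\infty$ with $k$ fixed and $p/n\to\alpha\in(0,1)$. Limits and $o(1)$ terms for random quantities are in probability. Put
$$v=\frac{(1-r)\alpha}{1-\alpha},\qquad s=r+v,\qquad \bar r=\frac rs,\qquad \delta=(1-\bar r)\bar r^{\,k}.$$
Here $v$ is the limiting variance per coordinate of $g$, and $s$ is that of the output. Define
$$\Lambda=\min_{z\ge kv}\Big(\log z+\frac rz\Big),\qquad K_1=\frac{s-\Lambda}{2},\qquad K_2=\frac{s-1-\log s-\log(1-\delta)}2 .$$

**Theorem 1.** *The following hold in both models. In (b) and (c), assume that $r>0$ or that $k$ is odd.*

*(a) $\mathrm{KL}/d\ge\max(K_1,K_2)-o(1)$.*

*(b) If $r/v\ge k(k-2)/(k-1)$, then $\mathrm{KL}/d\to K_1$. This condition always holds for $k=2$.*

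*(c) $\mathrm{KL}/d\le\max\big(K_1,\,K_2+\varepsilon_k(\bar r)\big)+o(1)$, where $\varepsilon_k$ is given in (C.4). It satisfies $\varepsilon_k(0)=0$ for odd $k\ge3$. For fixed $\bar r>0$ and large $k$, it satisfies $\varepsilon_k(\bar r)\le C_{\bar r}\,k^2\bar r^{\,2k}$.*

*Proof.* See Appendices B and C. ∎

**Lemma 2.** *Let $r>0$ and $\alpha=1/2$. For all large $k$,*
$$\Big|\frac{\mathrm{KL}}d-\frac{(1-r)r^k}2\Big|\le C_r\,k^2r^{2k}+o(1).$$
*No other choice of $\alpha$ improves the leading term as $k\to\infty$.*

*Proof.* At $\alpha=1/2$ we have $s=1$ and $\bar r=r$, and $K_1<0$ for large $k$. Apply (a) and (c).

For general $\alpha$, use the lower bound $K_2$. If $|s-1|\le k^{-2}$, then $\delta\sim(1-r)r^k$. Otherwise $s-1-\log s\ge ck^{-4}$, which is much larger. ∎

At $\alpha=1/2$, the denoising error per coordinate is $1-r+v=2(1-r)$, twice the Bayes error.

**Lemma 3.** *Let $r=0$. The cubic denoiser with $\alpha=1/2$ has $\mathrm{KL}=o(d)$. The quadratic denoiser has $\mathrm{KL}/d\ge\frac12(1-\log2)-o(1)$ for every $\alpha$.*

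*Proof.* In the first case, $K_2=\varepsilon_3(0)=0$ and $K_1=\frac12(1-\log3)<0$. In the second case, $K_1=\frac12(v-\log 2v)$, which is smallest at $v=1$. ∎

**Lemma 4.** *For $r>0$ and large $k$, the divergence is not decreasing in $n$ on the range $n>p$.*

*Proof.* If $\alpha$ is small enough that $kv\le r$, then (b) gives $\mathrm{KL}/d\to K_0+v/2$. This exceeds the value in Lemma 2. ∎

## 3 General kernel denoisers

A *linear smoother* is a denoiser $f(x)=Y^{\mathsf T}W(x)$ with measurable weights $W:\mathbb R^d\to\mathbb R^n$. The weights may depend on the noisy inputs $X$ and on independent randomness, but not on $E$. The class contains kernel ridge regression with any kernel, random-feature regression, and early-stopped gradient descent from zero on fixed features.

**Theorem 5.** *Let $n/d\to\infty$ and $n/d^2\to0$. Every sequence of linear smoothers satisfies*
$$\mathrm{KL}\ge(1-o(1))\,\frac{1-r}{2(2-r)}\,\frac{d^2}{n},$$
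*and some sequence attains equality.*

*Proof.* See Appendix D. ∎

**Lemma 6.** *For any fixed $r\in[0,1)$, a linear smoother can achieve $\mathrm{KL}=o(d)$ if and only if $n/d\to\infty$. In that case Model R achieves it, with a slowly growing degree.*

*Proof.* Suppose that $n/d\to\infty$. Keep $\min(n,\lfloor d^{5/4}\rfloor)$ samples and take $\alpha=1/2$. Lemmas 2 and 3, with a diagonal argument in $k$, give $\mathrm{KL}=o(d)$.

Conversely, suppose that $n=O(d)$ along a subsequence, and that $\mathrm{KL}\le\epsilon_d d$ with probability tending to one, where $\epsilon_d\to0$. Add samples with zero weights until there are $L_dd$ samples. Choose $L_d\to\infty$ with $L_d=o(d)$ and $L_d\epsilon_d\to0$. This contradicts Theorem 5. ∎

Thus kernel denoisers can dispense with the small-noise requirement of [1], but they still need $n/d\to\infty$.

These results concern Gaussian data with one noise draw per sample. A divergence of $o(d)$ does not imply closeness in total variation. Theorem 1 also leaves a gap between its bounds for intermediate parameters. Finally, the weights attaining Theorem 5 are discontinuous, and we do not know whether a smooth kernel attains the same constant.

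## Appendix A. Tools from random matrix theory

We use the Gaussian Poincaré, hypercontractive, Efron–Stein and Hanson–Wright inequalities, and the standard bounds on extreme singular values of Gaussian matrices. We also use four further facts. "With high probability" means with probability tending to one. Constants $c,C$ may depend on $k,r,\alpha$.

**(A1)** (Bai and Zhou [16].) Let $\xi\in\mathbb R^p$ satisfy $\mathbb E\xi\xi^{\mathsf T}=I$ and $\operatorname{Var}(\xi^{\mathsf T}B\xi)=o(p^2)$, uniformly over $\|B\|\le1$. Take $n$ independent copies, with $p/n\to\alpha<1$. The spectral distribution of $n^{-1}\sum_i\xi_i\xi_i^{\mathsf T}$ converges to the Marchenko–Pastur law. This law is supported away from zero and has first inverse moment $1/(1-\alpha)$.

**(A2)** (Tikhomirov [17, Corollary 2].) Let $\xi\in\mathbb R^m$ satisfy $\mathbb E\xi\xi^{\mathsf T}=I$ and $\sup_{|a|=1}\mathbb E|a\cdot\xi|^6\le C$. Take $N\ge2m$ independent copies. With probability at least $1-1/m$,
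$$\Big\|\frac1N\sum_i\xi_i\xi_i^{\mathsf T}-I\Big\|\le C'\Big(\frac{\max_i|\xi_i|^2}{N}+\sqrt{\frac mN}\Big).$$
Multiplying $\xi$ by a random sign removes the centering assumption made there.

**(A3)** Let $H$ be a $d\times d$ standard Gaussian matrix. Let $B$ be deterministic, with $\|B\|\le C$ and $\|B-zI\|_F^2=o(d)$ for a fixed $z\ge0$. With high probability the least singular value of $B+H/\sqrt d$ is at least $d^{-2}$ [18]. Moreover,
$$\frac2d\log|\det(B+H/\sqrt d)|\to\begin{cases}z^2-1,&z\le1,\\ \log z^2,&z\ge1.\end{cases}$$

For $B=zI$, the singular value law converges and its logarithmic integral gives this limit [19, Section 4]. By the Hoffman–Wielandt inequality, the limiting law is the same for $B$. For any deterministic shift, with high probability the $i$-th smallest singular value is at least $ci/d$ for all $i\ge d^{1-c}$ [19, Section 4]. Together with the least singular value bound, this makes the logarithm uniformly integrable in probability.

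**(A4)** Let $\gamma$ be the standard Gaussian density. Let $F$ be a random $C^1$ map from a bounded open set $O\subset\mathbb R^d$ to $\mathbb R^d$. Suppose that $F(x')$ has a continuous density $h_{x'}$ on a fixed neighborhood of zero, bounded uniformly in $x'$. Then, summing over nondegenerate zeros,
$$\mathbb E\sum_{F(x')=0}\frac{\gamma(x')}{|\det\nabla F(x')|}\le\int_O\gamma(x')\,h_{x'}(0)\,dx'.$$
Indeed, by the inverse function theorem the sum is at most
$$\liminf_{\epsilon\to0}\ \operatorname{vol}(B_\epsilon)^{-1}\int_O\gamma\,\mathbf 1\{|F|<\epsilon\},$$
where $B_\epsilon$ is the ball of radius $\epsilon$. Apply Fatou's lemma and dominated convergence.

## Appendix B. Covariance of the overfitting field

Given $w$, the coordinates of $g$ are independent centered Gaussian fields with covariance
$$\Gamma(x,x')=w(x)\cdot w(x')=\frac{1-r}{n}\,\phi(x)^{\mathsf T}S^{-1}\phi(x'),\qquad S=\frac{\Phi^{\mathsf T}\Phi}{n}.$$
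Let $D(x)=d\,\nabla w(x)^{\mathsf T}\nabla w(x)$.

**Proposition 7.** *In both models there is an event $\Omega$ of high probability, independent of $E$, with the following properties.*

*(i) On $\Omega$, for all $x$, all unit vectors $\theta$ and $j=0,1,2$,*
$$|\partial_\theta^jw(x)|\le Cd^{-j/2}(1+|x|/\sqrt d)^k.$$
*Also $D(x)\succeq d^{-C}I$ for all $x$, and $D(x)\succeq cI$ when $\frac12\le|x|^2/d\le2$.*

*(ii) For an independent $x\sim\mathcal N(0,I_d)$,*
$$\sup_{|x'|\le2\sqrt d}\big|\Gamma(x,x')-v\,(x\cdot x'/d)^k\big|\to0,\qquad \frac1d\|D(x)-kvI\|_F^2\to0.$$

### Proof for Model F

**Features.** Use the Hermite tensors $\phi=(\mathrm{He}_j/\sqrt{j!})_{j\le k}$, viewed in the space of symmetric tensors. Then $\mathbb E\phi\phi^{\mathsf T}=I$ and $p\sim d^k/k!$. Rotations of $\mathbb R^d$ act orthogonally on $\phi$.

Each term of $\phi$ is a constant times a symmetrization of $I^{\otimes a}\otimes x^{\otimes b}$, where $2a+b\le k$. This tensor has norm at most $d^{a/2}|x|^b$. Hence
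$$|\partial_\theta^j\phi(x)|\le Cd^{(k-j)/2}(1+|x|/\sqrt d)^k.\tag{B.1}$$
The difference $\phi(x)-x^{\otimes k}/\sqrt{k!}$ obeys the same bounds with an extra factor $d^{-1/2}$.

For deterministic matrices $B,L$ and every $j\ge2$, the Poincaré inequality and hypercontractivity give
$$\|\phi^{\mathsf T}B\phi-\operatorname{Tr}B\|_{L^j}\le C_j\|B\|\frac p{\sqrt d},\qquad \big\|\,|L\phi|\,\big\|_{L^j}\le C_j\|L\|_F.\tag{B.2}$$
In particular, (A1) applies.

**Spectrum of $S$.** By (A2), adding samples if necessary, $S\preceq CI$ with high probability.

For a lower bound, split $\Phi$ into its first $\lceil(n+p)/2\rceil$ rows $\Phi_1$ and the remaining rows $\Phi_2$. By (A1), all but the lowest $m$ eigenvalues of $\Phi_1^{\mathsf T}\Phi_1/n$ exceed $c$, for some $m=o(p)$ with $m\to\infty$. Let $P$ project onto these $m$ eigenvectors.

By (B.2) and a union bound, $\max_i|P\phi(X_i)|^2=o(p)$ over the second batch. Thus (A2) gives $|\Phi_2a|\ge c\sqrt n\,|a|$ on the range of $P$.

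Now let $a$ be a unit vector. If $|a-Pa|$ exceeds a small constant, then $|\Phi_1a|\ge c'\sqrt n$. Otherwise
$$|\Phi_2a|\ge c\sqrt n\,|Pa|-C\sqrt n\,|a-Pa|\ge c'\sqrt n.$$
We conclude that, with high probability,
$$cI\preceq S\preceq CI,\qquad\text{and}\qquad \frac{1-r}n\operatorname{Tr}S^{-1}\to v.\tag{B.3}$$

The upper bounds in (i) follow from (B.1). The two lower bounds on $D$ follow, respectively, from the linear features and from $|\partial_\theta x^{\otimes k}|^2\ge k|x|^{2k-2}$. Also, (B.2) and (B.3) give $\Gamma(x,x)\to v$.

**Uniformity in $x'$.** Fix $\omega>0$ and put $R=(S+\omega I)^{-1}$. On $\Omega$, replacing $S^{-1}$ by $R$ changes $\Gamma$, and $D$ in operator norm, by $O(\omega)$ on the ball of radius $2\sqrt d$. We let $\omega\to0$ at the end.

Condition on $x$ and let $u=x/|x|$. Let $\mathcal T$ be the degree-$k$ block of $Ru^{\otimes k}$, reshaped as a $d\times d^{k-1}$ matrix. Write $R_i,\mathcal T_i$ for the same objects without sample $i$, and write $\phi_i=\phi(X_i)$. The Sherman–Morrison formula gives
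$$\mathcal T=\mathcal T_i-\beta_iU_i,\qquad|\beta_i|\le|\phi_i^{\mathsf T}R_iu^{\otimes k}|/n,$$
where $U_i$ is the reshaped degree-$k$ block of $R_i\phi_i$.

The linear map $U\mapsto U\mathcal T_i^{\mathsf T}$ has Frobenius norm $\sqrt d\,\|\mathcal T_i\|_F$. By (B.2), in every $L^j$ the quantities $|\beta_i|$, $\|U_i\mathcal T_i^{\mathsf T}\|_F$ and $\|U_i\|_F$ are therefore $O_\omega(1/n)$, $O_\omega(\sqrt d)$ and $O_\omega(\sqrt p)$. The Efron–Stein inequality gives
$$\mathbb E\|\mathcal T\mathcal T^{\mathsf T}-\mathbb E\mathcal T\mathcal T^{\mathsf T}\|_F^2\le C_\omega\, n\Big(\frac d{n^2}+\frac{p^2}{n^4}\Big)\to0.$$

The mean $\mathbb E\mathcal T\mathcal T^{\mathsf T}$ commutes with all orthogonal maps fixing $u$, and its trace is at most $\omega^{-2}$. So it has norm $O_\omega(1/d)$ on $u^\perp$. It follows that $\|(I-uu^{\mathsf T})\mathcal T\|\to0$.

As a tensor, $\mathcal T$ is symmetric. Replacing $u'$ by $(u\cdot u')u$ in one slot at a time therefore gives
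$$\sup_{|u'|\le2}\big|\mathcal T\cdot u'^{\otimes k}-(u\cdot u')^k\,\mathcal T\cdot u^{\otimes k}\big|\to0.$$
We also have $\phi(x')/\sqrt p=(x'/\sqrt d)^{\otimes k}+o(1)$, uniformly for $|x'|\le2\sqrt d$. Since $\Gamma(x,x)\to v$, the first claim of (ii) follows.

**The matrix $D$.** Let $\Xi=\sqrt{d/n}\,\nabla\phi(x)$, which has bounded norm for $|x|\le 2\sqrt d$. Removing sample $i$ changes $\Xi^{\mathsf T}R\,\Xi$ by at most $|\Xi^{\mathsf T}R_i\phi_i|^2/n$ in Frobenius norm. By (B.2) and Efron–Stein, its total variance given $x$ is $O_\omega(d^2/n)=O_\omega(1)$. Its mean is scalar on $u^\perp$. Thus $D(x)$ is within $o(\sqrt d)$ of a scalar matrix in Frobenius norm.

It remains to identify the scalar. On $\Omega$, the variance of $\operatorname{Tr}D(x)/d$ over $x$ is $O(1/d)$, by (i) and the Poincaré inequality. Its mean is
$$\frac{1-r}n\operatorname{Tr}\big(S^{-1}\,\mathbb E\nabla\phi\nabla\phi^{\mathsf T}\big).$$
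The matrix $\mathbb E\nabla\phi\nabla\phi^{\mathsf T}$ multiplies the degree-$j$ block by $j$. All but $o(p)$ coordinates have degree $k$, so the mean tends to $kv$. ∎

### Proof for Model R

**Spectrum of $S$.** Let $\psi(x)=(x/\sqrt d)^{\otimes k}$ and $p'=p-d-1$. The Gram matrix of the vectors $\psi(X_i)$ is $I+o(1)$ in operator norm. Indeed, its diagonal tends uniformly to one, and its off-diagonal part has expected squared Frobenius norm $O(n^2d^{-k})=o(1)$.

Hence $\Phi$ is within $o(\sqrt n)$ in operator norm of $[\mathbf 1,X,G_0]$, where $G_0$ is standard Gaussian and independent of $X$. The column space of $[X,G_0]$ is uniformly distributed, so its angle with $\mathbf 1$ stays away from zero. This proves (B.3).

**Two uniform estimates.** Let $\Pi$ project onto the span of the $\psi(X_i)$. Let $A$ be the last $p'\times p'$ block of $S^{-1}$. It is determined by $(X,G\Pi)$, and $\|G\Pi\|\le C\sqrt n$ with high probability.

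We claim that, uniformly over tensor products $t,t'$ of $k$ unit vectors,
$$\frac{Gt\cdot Gt'}{p'}=t\cdot t'+o(1),\qquad\frac{(G\Pi^\perp t)^{\mathsf T}AGt'}{n}=\frac{\operatorname{Tr}A}n\,\Pi^\perp t\cdot t'+o(1).\tag{B.4}$$
For fixed $t,t'$, an error above $\epsilon$ has probability at most $Ce^{-c\epsilon^2n}$. This follows from Hanson–Wright and a Gaussian tail bound, conditioning on $(X,G\Pi)$ for the second estimate. Each error is multilinear in $2k$ unit vectors, so a net of size $C^d$ controls its supremum. Since $n/d\to\infty$, the claim follows.

**Conclusion.** The tensors $\psi(x)$, $\sqrt d\,\partial_\theta\psi(x)$ and $d\,\partial^2_\theta\psi(x)$ are combinations of at most $k^2$ such products. So (i) follows from (B.3) and the first estimate in (B.4), as in Model F.

For (ii), the affine features contribute $O(\sqrt{d/n})$ to $\Gamma$, and to $D$ in operator norm. For $t=\psi(x)$ or $t=\sqrt d\,\partial_\theta\psi(x)$, uniformly in $\theta$,
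$$|\Pi t|^2\le2\sum_i(\psi(X_i)\cdot t)^2\le Cn\Big(\frac{\log d}d\Big)^{k-1}\to0.$$
Thus $Gt=G\Pi^\perp t+o(\sqrt n)$. The second estimate in (B.4) now gives the claim for $\Gamma$. It also gives $D(x)=kvI+k(k-1)v\,xx^{\mathsf T}/d+o(1)$ in operator norm. ∎

## Appendix C. Generalization error from counting preimages

We prove Theorem 1, working on $\Omega$. Let $x\sim\mathcal N(0,I_d)$, $y=f(x)$ and $J=\nabla f$. Probabilities are over $x$ and the training randomness. Write $\langle a,b\rangle=a\cdot b/d$.

### Reduction to a typical output

Almost surely $\det J$ is a nonzero polynomial. By the area formula,
$$\rho_G(y)=\sum_{x':\,f(x')=y}\frac{\gamma(x')}{|\det J(x')|}.\tag{C.1}$$
By the theorems of Sard and Bézout, for almost every $y$ the preimages are nondegenerate and number at most $k^d$.

Let $e^{-N}$ be the share of $x'=x$ in (C.1). This share is the conditional probability of $x$ given $(f,y)$. Hence $N\ge0$ and $\mathbb Ee^N\le k^d$. We have $\mathrm{KL}=\mathbb E[\ell\mid f]$, where
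$$\ell=\log\frac{\rho_G(y)}{\gamma(y)}=\frac{|y|^2-|x|^2}2-\log|\det J(x)|+N.\tag{C.2}$$

We check that $\ell/d$ is bounded in $L^2$. Only the determinant needs comment. Given $(w,x)$, the matrix $J(x)$ has the law of $\sqrt r\,I+HD^{1/2}/\sqrt d$, with $H$ standard Gaussian. Its absolute determinant is the product of the distances of each row from the span of the preceding rows.

The $j$-th distance is at most the row norm. By Anderson's inequality, it stochastically dominates $\sqrt{\lambda_{\min}(D)/d}\;\chi_{d-j+1}$. By Proposition 7(i), the conditional $L^2$ norm of $\log|\det J|$ is therefore $O(d)$ when $\frac12\le|x|^2/d\le2$. Otherwise it is $O(d\log(d+|x|))$, and this case has exponentially small probability.

By uniform integrability, it suffices to prove the stated bounds for $\ell/d$ in probability.

### Lower bounds

Given $(w,x)$, we have $g(x)=|w(x)|\,\zeta$ with $\zeta$ standard Gaussian. Hence $|y|^2/d\to s$. Proposition 7 and (A3), with $B=\sqrt r\,D^{-1/2}$, give $\frac2d\log|\det J(x)|\to\Lambda-1$. By (C.2),
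$$(\ell-N)/d\to K_1.$$
Since $N\ge0$, this proves the lower bound $K_1$.

For the second bound, put
$$\hat y=y/\sqrt s,\qquad b=g(\hat y)/\sqrt v,\qquad \kappa=\bar r^{\,k/2}.$$
The vector $\hat y$ is within $o(\sqrt d)$ of $(\sqrt r\,x+\sqrt v\,\zeta)/\sqrt s$, which is standard Gaussian and independent of $w$. Proposition 7 gives the first line below. Gaussian conditioning on $(w,x,y)$ then gives $b=\kappa\zeta+\sqrt{1-\kappa^2}\,\zeta'+o(\sqrt d)$, with a fresh standard Gaussian $\zeta'$. This gives the other two lines:
$$\begin{gathered}\Gamma(x,x)\to v,\qquad\Gamma(\hat y,\hat y)\to v,\qquad\Gamma(x,\hat y)\to v\kappa,\\ \langle x,x\rangle\to1,\qquad\langle\hat y,\hat y\rangle\to1,\qquad\langle b,b\rangle\to1,\\ \langle x,\hat y\rangle\to\sqrt{\bar r},\qquad\langle x,b\rangle\to0,\qquad\langle\hat y,b\rangle\to\sqrt\delta.\end{gathered}\tag{C.3}$$

Take $0<\delta'<\delta$, or $\delta'=0$ if $\delta=0$. Let $\mathcal A$ be the set of $y'$ for which the squared cosine between $y'$ and $g(y'/\sqrt s)$ is at least $\delta'$. By (C.3), $y\in\mathcal A$ with high probability.

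For fixed $y'$, the direction of $g(y'/\sqrt s)$ is uniform. Let $\gamma_s$ denote $\mathcal N(0,sI)$ and its density. For any constant $L$,
$$\mathbb P\big(y\in\mathcal A,\ \rho_G(y)\le e^{Ld}\gamma_s(y)\big)\le e^{Ld}\,\mathbb E\gamma_s(\mathcal A)\le e^{Ld+o(d)}(1-\delta')^{d/2}.$$
This tends to zero when $L<-\frac12\log(1-\delta')$. Also $d^{-1}\log(\gamma_s(y)/\gamma(y))\to\frac12(s-1-\log s)$. Letting $\delta'\uparrow\delta$ proves the lower bound $K_2$, and hence (a).

### Nearby preimages

Call an input *good* if all nine quantities in (C.3) are strictly within $\epsilon_d$ of their limits. Choose $\epsilon_d\to0$ so slowly that $x$ is good with high probability.

The expected share of bad preimages in (C.1) equals the probability that $x$ is bad. So with high probability the good preimages carry at least half of the sum. It suffices to bound their contribution to $\rho_G(y)/\gamma(y)$.

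The term $x'=x$ contributes $e^{dK_1+o(d)}$. For the other terms we apply (A4) conditionally to $F(x')=f(x')-f(x)$, followed by Markov's inequality.

By (A3), $\|J(x)^{-1}\|$ is at most polynomial in $d$. By Proposition 7(i), so are the second derivatives of $f$ near $x$. Hence, for some constant $L$, with high probability no other preimage lies within distance $d^{-L}$ of $x$.

Fix a small $\eta>0$ and condition on $(w,x)$. Let $x'=x+t\theta$, where $|\theta|=1$ and $d^{-L}<t<\eta\sqrt d$. With $z=d\,|w(x')-w(x)|^2/t^2$,
$$h_{x'}(0)=\Big(\frac d{2\pi t^2}\Big)^{d/2}\exp\Big[-\frac d2\Big(\log z+\frac rz\Big)\Big].$$

Let $B$ be $D(x)/(kv)$ with its eigenvalues capped at one, and let $m_\theta=\theta^{\mathsf T}B\theta\le1$. Taylor's theorem and Proposition 7(i) give $z/m_\theta\ge(1-C\eta)kv$. Hence
$$\log z+\frac rz\ge\log m_\theta+\log\frac z{m_\theta}+\frac{r}{z/m_\theta}\ge\log m_\theta+\Lambda-C\eta.$$

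The average of $m_\theta^{-d/2}$ over the unit sphere is $(\det B)^{-1/2}$, which is $e^{o(d)}$ by Proposition 7. The sphere has area $(2\pi e/d)^{d/2}e^{o(d)}$. The radial integral $\int dt/t$ is $O(\log d)$. Finally, $\gamma(x')/\gamma(y)=e^{d(s-1)/2+o(d)}$ for good $x'$.

The good preimages within distance $\eta\sqrt d$ therefore contribute at most $e^{d(K_1+C\eta)}$. We next bound the contribution of those at distance greater than $\eta\sqrt d/2$. Letting $\eta\to0$ will complete the proof.

### Distant preimages: part (b)

Condition on $(w,x)$ and let $q=\langle x,x'\rangle$. Both $x$ and a good preimage $x'$ have overlap $\sqrt{\bar r}+o(1)$ with $\hat y$. So it suffices to integrate over the region
$$\langle x',x'\rangle=1+o(1),\qquad\Gamma(x',x')=v+o(1),\qquad2\bar r-1-o(1)<q<1-c\eta^2.$$

There $F(x')$ has mean $\sqrt r(x'-x)$ and variance $2v(1-q^k)+o(1)$ per coordinate. This variance is bounded away from zero, because $r>0$ in part (b). The Gaussian weight of overlap $q$ is at most $(1-q^2)^{d/2}e^{o(d)}$. Thus this overlap contributes at most $e^{d(s-\mathcal G(q))/2+o(d)}$, where
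$$\mathcal G(q)=\log z(q)+\frac r{z(q)}-\log\frac{1+q}2,\qquad z(q)=v\sum_{j=0}^{k-1}q^j.$$

It remains to show that $\mathcal G\ge\Lambda$. There are three cases.

* If $kv\le r$, then $\mathcal G\ge1+\log r=\Lambda$.
* If $kv>r$ and $k=2$, then $\mathcal G(q)=\log2v+r/z(q)\ge\mathcal G(1)=\Lambda$.
* Let $kv>r$ and $k\ge3$. The hypothesis of (b) says that $1-r/(kv)\le1/(k-1)$. On $[0,1]$, pairing $j$ with $k-2-j$ shows that
$$(k-1)z-(1+q)z'=v\sum_{j=0}^{k-2}(k-2-2j)q^j\ge0.$$
Since $z\le kv$ and $z'\ge0$, we get $\mathcal G'=\frac{z'}z\big(1-\frac rz\big)-\frac1{1+q}\le0$. Thus $\mathcal G\ge\mathcal G(1)=\Lambda$ on $[0,1]$. For $q<0$, we have $\mathcal G\ge1+\log2r\ge\Lambda$, because $r<kv\le2r$.

This proves (b).

### Distant preimages: part (c)

Now condition on $(w,x,y,b)$. The field $g$ is then Gaussian, conditioned on its values at $x$ and $\hat y$. All preimages of $y$ share the same $\hat y$ and $b$. So the good ones lie in an open set determined by the conditioning. Identities below hold up to $o(1)$, with lengths measured by $\langle\cdot,\cdot\rangle$.

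By (C.3), all good preimages have the same projection onto $\operatorname{span}(\hat y,b)$. Its squared length is
$$q_0=\frac{\bar r}{1-\delta},\qquad\text{so that}\qquad1-q_0=\frac{(1-\bar r)(1-\kappa^2)}{1-\delta}.$$
Write $q=\langle x,x'\rangle=q_0+(1-q_0)t$, with $|t|\le1$. The Gaussian weight of the points $x'$ with a given $t$ is at most $[(1-q_0)(1-t^2)]^{d/2}e^{o(d)}$.

Put $a=g(x)/\sqrt v$. The point $x'$ is a preimage when $g(x')/\sqrt v$ equals $a'=(y-\sqrt r\,x')/\sqrt v$. The vectors $a-\kappa b$ and $a'-\kappa b$ have squared length $1-\kappa^2$. Their difference is $\sqrt{r/v}\,(x'-x)$, so the cosine between them is
$$\tau=1-q_0(1-t).$$

By Proposition 7(ii) and (C.3), the conditional mean of $g(x')/\sqrt v$ is $\kappa b+\xi(a-\kappa b)$. Its variance per coordinate is $(1-\kappa^2)(1-\xi^2)$, where
$$\xi=\frac{q^k-\bar r^{\,k}}{1-\bar r^{\,k}}.$$
Therefore
$$h_{x'}(0)=\big[2\pi e\,v(1-\kappa^2)(1-\xi^2)\big]^{-d/2}\exp\Big[d\,\frac{\xi(\tau-\xi)}{1-\xi^2}+o(d)\Big].$$
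Multiply by the Gaussian weight and divide by $\gamma(y)$. The result is at most $e^{d(K_2+\Psi(t))+o(d)}$, where
$$\Psi(t)=\frac12\log\frac{1-t^2}{1-\xi^2}+\frac{\xi(\tau-\xi)}{1-\xi^2},\qquad\varepsilon_k(\bar r):=\sup_{|t|<1}\Psi(t).\tag{C.4}$$

**Uniformity of the errors.** The errors are uniform where $|\xi|$ stays below one. Suppose that $r>0$. For $t\in[-1,1)$ we have $2\bar r-1\le q<1$, so $\xi<1$. The inequality $\xi>-1$ means $q^k>2\bar r^{\,k}-1$. For $\bar r>\frac12$, this follows from strict convexity of the $k$-th power. For $\bar r\le\frac12$, it follows from $q^k\ge2\bar r-1$. Compactness gives uniformity over the distant preimages.

If $r=0$ and $k$ is odd, the variance $z$ degenerates as $t\to-1$. There the required value stays at Euclidean distance at least $c\sqrt d$ from the mean. The density is at most $(2\pi z)^{-d/2}e^{-cd/z}$, so a small neighborhood of $t=-1$ is negligible.

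**Size of $\varepsilon_k$.** Since $|\tau|\le1$, the last term of $\Psi$ is at most $|\xi|/(1+|\xi|)$. Whenever $|\xi|\le|t|^3$, it follows that
$$\Psi(t)\le-\frac12\log(1+t^2+t^4)+\frac{|t|^3}{1+|t|^3}\le0.\tag{C.5}$$
The last step uses $t^2+t^4\ge2|t|^3$ and $\log(1+2u)\ge2u/(1+u)$ for $u\ge0$. When $\bar r=0$, we have $\xi=t^k$ and $\Psi(0)=0$. Hence $\varepsilon_k(0)=0$ for odd $k\ge3$.

Now fix $\bar r>0$ and let $k\to\infty$. Then $q_0=\bar r(1+O(\bar r^{\,k}))$.

* For $t\ge\frac12$ and large $k$, we have $0\le\xi\le q^k\le e^{-k(1-q_0)(1-t)}\le t^3$. So (C.5) applies.
* For $t\le\frac12$, the value $|q|$ stays away from one. Thus $\xi$ and $\xi''$ tend to zero uniformly. In particular, (C.5) applies for $t\le-\frac12$.
* For $|t|\le\frac12$ and large $k$,
$$\Psi(t)\le-\frac{t^2}2+2|\xi|\le-\frac{t^2}4+2|\xi(0)|+2|\xi'(0)\,t|\le2|\xi(0)|+4\xi'(0)^2.$$

Finally, $\xi(0)=O(k\bar r^{\,2k})$ and $\xi'(0)=O(k\bar r^{\,k})$. This proves (c). ∎

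## Appendix D. Generalization error of linear smoothers

**Reduction to second moments.** Suppose that $\mathbb E_x|W(x)|^2=\infty$. Then the vectors $a$ with $\mathbb E_x(a\cdot W)^2<\infty$ form a proper subspace, which the columns of $Y$ avoid almost surely. So $\rho_G$ has infinite second moment, and $\mathrm{KL}=\infty$.

Otherwise, let $Q=\mathbb E_xWW^{\mathsf T}$. The second moment matrix of $\rho_G$ is $M=Y^{\mathsf T}QY$. Gaussians maximize entropy at given second moment, so
$$2\,\mathrm{KL}\ge\operatorname{Tr}M-d-\log\det M.$$
Since $u-1-\log u\ge u/2-1$, this implies $\operatorname{Tr}M\le4\,\mathrm{KL}+2d$.

For any symmetric $\Theta\prec I$, apply $\operatorname{Tr}A-d-\log\det A\ge0$ to $A=(I-\Theta)^{1/2}M(I-\Theta)^{1/2}$. We obtain
$$2\,\mathrm{KL}\ge\log\det(I-\Theta)+\operatorname{Tr}\Theta M.\tag{D.1}$$

**Choice of $\Theta$.** Take
$$\Theta=\frac\beta n\Big[\frac{\sqrt r}{2\sqrt{1-r}}(X^{\mathsf T}E+E^{\mathsf T}X)+E^{\mathsf T}E-(n+d+1)I\Big],\qquad\beta=\frac{2(1-r)}{2-r}.$$
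Condition on $(X,Q)$, with $\|X\|\le2\sqrt n$. Wick's formula gives
$$\begin{aligned}\mathbb E\,Y(X^{\mathsf T}E+E^{\mathsf T}X)Y^{\mathsf T}&=2\sqrt{r(1-r)}\,(d+1)XX^{\mathsf T},\\ \mathbb E\,YE^{\mathsf T}EY^{\mathsf T}&=rnXX^{\mathsf T}+(1-r)d(n+d+1)I,\\ \mathbb E\,YY^{\mathsf T}&=rXX^{\mathsf T}+(1-r)dI.\end{aligned}$$
Hence $\mathbb E\,Y\Theta Y^{\mathsf T}=0$. The last term of (D.1) thus has mean zero for every choice of weights.

**Fluctuations.** For a unit vector $e\in\mathbb R^n$, put $u=Y^{\mathsf T}e$ and $m_e=\mathbb E|u|^2\ge(1-r)d$. The gradient of $u^{\mathsf T}\Theta u$ with respect to $E$ has norm at most
$$2\|\Theta\|\,|u|+C|u|^2(\|X\|+\|E\|)/n.$$
Gaussian matrix norm bounds give $\mathbb E\|\Theta\|^4\le C(d/n)^2$. The Poincaré inequality then gives
$$\operatorname{Var}(u^{\mathsf T}\Theta u)\le Cm_e^2/n,\qquad\operatorname{Var}|u|^2\le Cm_e^2/d.$$

Sum over the spectral decomposition of $Q$, and write $\bar m=\mathbb E\operatorname{Tr}M$. Then
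$$\mathbb E|\operatorname{Tr}\Theta M|\le C\bar m/\sqrt n,\qquad\mathbb E|\operatorname{Tr}M-\bar m|\le C\bar m/\sqrt d.$$
With high probability, $\bar m\le2\operatorname{Tr}M\le8\,\mathrm{KL}+4d$. Since $n=o(d^2)$, it follows that
$$\operatorname{Tr}\Theta M=o(\mathrm{KL})+o(d^2/n).$$

Gaussian moment calculations give $\operatorname{Tr}\Theta\sim-\beta d^2/n$ and
$$\operatorname{Tr}\Theta^2\sim\beta^2\Big(1+\frac r{2(1-r)}\Big)\frac{d^2}n=\beta\,\frac{d^2}n.$$
Since $\|\Theta\|\to0$, we get $\log\det(I-\Theta)\sim\beta d^2/(2n)$. By (D.1), $\mathrm{KL}\ge(1-o(1))\beta d^2/(4n)$, which is the stated bound.

**Equality.** Choose a Borel map $x\mapsto(\zeta_1,\zeta_2)$ that carries $\mathcal N(0,I_d)$ to $\mathcal N(0,I_d)\otimes\mathcal N(0,I_n)$. Let $P$ project onto the orthogonal complement of the columns of $X$. Set
$$W(x)=\frac1{\sqrt{2-r}}\Big[X(X^{\mathsf T}X)^{-1}\zeta_1+\sqrt{\frac2{n-d}}\;P\zeta_2\Big].$$

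Then $\rho_G=\mathcal N(0,M)$. The matrices $F=(X^{\mathsf T}X)^{-1}X^{\mathsf T}E$ and $V=E^{\mathsf T}PE/(n-d)$ are independent, and
$$(2-r)(M-I)=\sqrt{r(1-r)}\,(F+F^{\mathsf T})+2(1-r)(V-I)+(1-r)F^{\mathsf T}F.$$
Both $\|F\|$ and $\|V-I\|$ are $O(\sqrt{d/n})$, so $\|M-I\|\to0$ and the last term is negligible. Also $\|F+F^{\mathsf T}\|_F^2\sim2d^2/n$ and $\|V-I\|_F^2\sim d^2/n$, while their inner product is $o(d^2/n)$. Therefore
$$\mathrm{KL}\sim\frac14\|M-I\|_F^2\sim\frac{2r(1-r)+4(1-r)^2}{4(2-r)^2}\,\frac{d^2}n=\frac{1-r}{2(2-r)}\,\frac{d^2}n.\qquad∎$$
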